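\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fF}{\mathscr{F}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\FG}{\mathbb{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Point identification of causal effects\\ for continuous-time treatments with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Treatments such as infusion rates and pollutant concentrations fluctuate continuously and also jump. Sun and Crawford showed that if the untreated potential outcome does not alter the compensator of the treatment (``no information drift''), then the true causal parameter solves a family of moment conditions. Their theorem does not exclude other solutions. For jump-diffusion treatments with treatment-confounder feedback, we prove that history-weighted moment conditions have exactly one solution among all effects that are Lipschitz in the treatment path. It suffices that the jumps have bounded intensity and that the Brownian share of the treatment variance stays uniformly above one half. The constant is optimal: at exactly one half, a randomized experiment with a nonzero effect and an observational study with no effect can produce the same data. For a Brownian motion plus L\'evy jumps of finite variation we obtain a necessary and sufficient condition, namely that the characteristic exponent has no critical point except the origin. These results allow the law of the jumps to depend on unmeasured confounders. We also give a sharp identification strategy for arbitrary special semimartingale treatments.
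\end{abstract}

\section{Introduction}

Monitors and sensors record exposures as nearly continuous trajectories. These trajectories often combine two kinds of movement. An infusion is adjusted gradually and is interrupted by boluses, and a pollutant level wanders between occasional spikes. One would like to know the mean outcome under a prescribed exposure path, without assuming that the response is linear or has a known parametric form.

Continuous-time causal inference is best developed for treatments that change at isolated times. The structural nested models and g-estimation of \citet{robins} were extended to this case by \citet{lok08,lok17} and \citet{yang}. \citet{roysland} introduced weighting by changes of measure, and \citet{ryalen} established g-formulas for marked point processes. For general trajectories, \citet{ying} derived g-computation and weighting formulas from a sequential randomization condition on the conditional law of the treatment. Among recent approaches based on stochastic differential equations, \citet{schneider} assume that the outcome dynamics are identifiable, and \citet{pennig} use an instrumental process.

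Our starting point is the work of \citet{sc}. Their unconfoundedness condition, \emph{no information drift} (NID), restricts only the conditional mean of the treatment increments. Under NID and a model for the individual treatment effects, their Theorem~1 shows that the true parameter is a zero of a family of moment conditions, for any special semimartingale treatment. As they note, the resulting identification may be partial. Uniqueness is a real difficulty when the treatment jumps. NID then permits an unmeasured cause of the outcome to govern the rate and size of the jumps, and to shift the continuous part in compensation. Sequential randomization fails in that case, and regression on the treatment path is biased.

We strengthen their theorem in three ways.
\begin{enumerate}
\item Theorem~\ref{thm:main} gives \emph{point} identification, over a nonparametric class of effects, of the counterfactual mean under every deterministic plan. It covers jump diffusions with history-dependent drifts and jump laws. For a scalar treatment, the main condition is that the Brownian part carries more than half of the instantaneous variance. For L\'evy noise there is a Fourier condition instead. Only a conditional mean of the individual effect is modelled.
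\item Theorem~\ref{thm:converse} shows that the constant one half cannot be lowered, and that the Fourier condition is necessary.
\item Theorem~\ref{thm:sharp} gives a sharp strategy in the full generality of \citet{sc}, without their integrability condition. We show by example that their strategy is not sharp.
\end{enumerate}
Theorems~\ref{thm:main} and~\ref{thm:converse} are the main contribution, and to our knowledge they are new. Several tools in the proofs are classical. We use the orthogonality theory of \citet{kw} and the inversion lemma of \citet{wiener}, and we steer a process by adding a drift, as in support theorems \citep{sv}. Reading a covariance as a weighted average of derivatives goes back to \citet{yitzhaki}. Kernels built from the tails of a L\'evy measure appear in Stein's method \citep{ah}.

\subsection{Setting and notation}

Time runs over $[0,T]$. We observe a treatment $W$ with values in $\R^q$ and a process $X=(Y,Z)$ with values in $\R^p$, where $Y$ is the real-valued outcome and $Z$ collects the covariates. For a deterministic plan $w=(w_t)_{t\le T}$, the potential process is $X^w=(Y^w,Z^w)$. Its path up to time $t$ depends only on the plan up to $t$. The plan that is identically zero is written $0$, and the estimand is $\E[Y_T^w]$. We write $|\cdot|$ for the Euclidean norm and $\|w\|_1=\int_0^T|w_t|\dd t$. The letter $C$ denotes a finite nonrandom constant that may change from line to line.

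\subsection{Informal motivation}\label{sec:informal}

Let $W$ be scalar, with Brownian variance rate $\sigma^2$ and jump measure $\nu$. If two candidate effects solve the moment conditions, their difference is orthogonal to the treatment noise. Pretend that the conditional mean of this difference is a smooth function $F$ of the current treatment level. Orthogonality then reads
\begin{equation}\label{eq:informal}
\sigma^2F'(x)+\int y\{F(x+y)-F(x)\}\,\nu(\mathrm{d}y)=0 .
\end{equation}
Without jumps, $F$ is constant. With jumps, the slope at $x$ can be cancelled by the slopes of chords starting at $x$. However, \eqref{eq:informal} gives
\[
\sigma^2\sup|F'|\le\Big(\int y^2\,\nu(\mathrm{d}y)\Big)\sup|F'|,
\]
so cancellation is impossible when the Brownian variance is the larger one. If $\nu$ does not depend on $x$, then \eqref{eq:informal} is a convolution equation for $F'$, and its Fourier symbol decides the matter.

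In our setting the conditional mean depends on the whole history and need not be smooth. In particular, it may distinguish a jump from a rapid continuous move of the same size. The proof bounds its distance from a regular function of the treatment level, and then shows that this distance is zero.

\subsection{Filtrations and treatment dynamics}

Let $\FF=(\fF_t)$ be the usual augmentation of the filtration generated by $(W,X)$. Let $\FG$ be the usual augmentation of $\fF_t\vee\sigma(Y^0_s:s\le T)$.

\begin{assum}[Setting]\label{a:set}
All plans, observed processes and potential processes are c\`adl\`ag. The treatment is an $\FF$-special semimartingale, with canonical decomposition $W=W_0+M+A$, where $M$ is the local martingale part.
\end{assum}

Theorem~\ref{thm:main} concerns the following treatments.

\begin{assum}[Jump-Diffusion Treatment (JDT)]\label{a:jdt}
There are a standard $\FF$-Brownian motion $(B,B')$ and a continuous $\FF$-adapted vector process $R$, with $(W_0,R_0)\in L^2$, such that
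\begin{equation}\label{eq:sde}
\begin{aligned}
\mathrm{d}W_t&=\{b(W_t,R_t)+a_t\}\dd t+\sigma(W_t,R_t)\dd B_t+\int y\,\{\mu(\mathrm{d}t,\mathrm{d}y)-\nu_t(\mathrm{d}y)\dd t\},\\
\mathrm{d}R_t&=b_R(W_t,R_t)\dd t+\sigma_R(W_t,R_t)\dd B'_t .
\end{aligned}
\end{equation}
Here $\mu$ is the jump measure of $W$, its $\FF$-compensator is $\nu_t(\mathrm{d}y)\dd t$, and $\int(|y|+|y|^2)\,\nu_t(\mathrm{d}y)\le C$. The functions $b,\sigma,b_R,\sigma_R$ are Lipschitz. The $q\times q$ matrix $\sigma$ is bounded and has a bounded inverse. The process $a$ is bounded and $\FF$-predictable.
\end{assum}

This is a condition on the observed law, and \eqref{eq:sde} need not be causal. The vector $R$ may contain time, covariates, the outcome, and moving averages of the treatment. Through $a_t$ and $\nu_t$, the treatment may depend on the entire observed history in a merely measurable way. Covariates outside $R$ are not modelled. We put $\sigma_t=\sigma(W_{t-},R_t)$ and $c_t=\sigma_t\sigma_t^\top$.

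\section{Examples}

Three data generating processes (DGPs) will illustrate the results.

\subsection{Example 1: Linear feedback with jumps}

Take the Ornstein--Uhlenbeck system for $(Y,W,Z)$ in Example~2 of \citet{sc}, with a square-integrable initial value and with nonzero Brownian noise in $Y$ and in $W$. Add an independent, square-integrable, compensated compound Poisson process to the noise of $W$. Assumption~\ref{a:jdt} holds with $R=(Y,Z)$ and $a=0$. The potential outcomes are unchanged, so $Y_T^w-Y_T^0=\int_0^Tk(t)w_t\dd t$ for a bounded kernel $k$.

\subsection{Example 2: Boluses driven by an unmeasured frailty}

Let $U$ be an unmeasured Bernoulli variable with mean $1/2$, and let $0<\lambda_0<\lambda_1<1$. Given $U$, let $N$ be a Poisson process of rate $\lambda_U$ and let $B^*$ be an independent Brownian motion. For a functional $\tau_0$ with $\tau_0(0)=0$, set
\[
W_t=B^*_t+N_t-\lambda_Ut,\qquad Y^w_t=\{U+\tau_0(w)\}\one\{t=T\},\qquad Y=Y^W .
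\]
Let $\hat\lambda$ be the $\FF$-intensity of $N$, which is the predictable projection of $\lambda_U$. Then $B=B^*-\int_0^\cdot(\lambda_U-\hat\lambda_s)\dd s$ is an $\FF$-Brownian motion. Assumption~\ref{a:jdt} holds with $a=b=0$, $\sigma=1$, and $\nu_t$ an atom of mass $\hat\lambda_t$ at $1$.

Here $\E[Y_T\mid W]=\tau_0(W)+\Prob(U=1\mid W)$. Even on paths without jumps, the posterior odds of $U=1$ are proportional to $e^{-(\lambda_1-\lambda_0)W_T}$. Discarding the subjects who received a bolus therefore does not remove the confounding.

\subsection{Example 3: A pure-jump treatment}

Let $W$ be the difference of two independent standard Poisson processes, and let $Y\equiv0$. Consider the model
\[
Y^w_t-Y^0_t=\gamma\int_0^t\{1-\cos(\pi w_s)\}\dd s,\qquad\gamma\in\R .
\]
We will see that the assumptions of \citet{sc} place no restriction on $\gamma$.

\section{Definition of identification}

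We use the terminology of \citet{sc}. A model is a set of DGPs. Each DGP $m$ has an observed law $\Phi(m)$ and a value of the parameter of interest.

\begin{defn}
A function $g$ of an observed law and a parameter value is an \emph{identification strategy} if $g(\Phi(m),\cdot)$ vanishes at the parameter of $m$, for every $m$ in the model. It is \emph{sharp} if every zero of $g(\Phi(m),\cdot)$ is the parameter of a DGP in the model with observed law $\Phi(m)$. It \emph{point-identifies} the parameter if there is only one zero.
\end{defn}

If two DGPs in the model have the same observed law and different parameters, no strategy can point-identify the parameter.

\section{Identification assumptions}

\subsection{Unconfoundedness and consistency}

The next two assumptions are those of \citet{sc}.

\begin{assum}[No Information Drift (NID)]\label{a:nid}
The process $M$ is a $\FG$-local martingale.
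\end{assum}

\begin{assum}[Continuous-Time Consistency (CTC)]\label{a:ctc}
For every plan $w$, we have $X^w_0=X_0$, and $X^w=X$ on $[0,t]$ whenever $W=w$ on $[0,t]$.
\end{assum}

NID holds in Example~1 because the treatment noise is independent of the initial value and of the noise that generates $Y^0$. It holds in Example~2 because $W$ is a martingale given $U$.

\subsection{Lipschitz Structural Mean Model (LSM)}

Let $\Gamma$ be the set of Borel maps $\tau:L^1([0,T];\R^q)\times\R^p\to\R$ such that, for some constant $L_\tau$,
\[
\tau(0,x)=0,\qquad|\tau(w,x)-\tau(w',x)|\le L_\tau\|w-w'\|_1\quad\text{for all }w,w',x .
\]
We regard $\tau$ and $\tau'$ as equal if $\tau(\cdot,X_0)=\tau'(\cdot,X_0)$ almost surely.

\begin{assum}[LSM]\label{a:lsm}
The variables $Y_T$ and $Y_T^0$ are square integrable, each $Y_T^w$ is integrable, and there is an unknown $\tau_0\in\Gamma$ such that
\[
\E[Y_T-Y_T^0\mid\fF_{T-}]=\tau_0(W,X_0),\qquad
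\E[Y^w_T-Y_T^0\mid\fF_{T-}]=\tau_0(w,X_0)\quad\text{for each plan }w .
\]
\end{assum}

The class $\Gamma$ contains distributed lags with bounded kernels and cumulative responses $\int_0^T\{f(t,w_t)-f(t,0)\}\dd t$ with $f$ Lipschitz. It also contains responses of Lipschitz differential equations driven by $w$, so doses at different times may interact. Under CTC, the exact model $Y_T^w-Y_T^0=\tau_0(w,X_0)$ with $Y_T^0\in L^2$ is a special case of LSM for treatments satisfying JDT.

\subsection{Jump Control (JC)}

For a scalar treatment with constant $\sigma$ and a fixed L\'evy measure $\nu$, the characteristic exponent of $M$ is
\[
\Psi(\xi)=-\tfrac12\sigma^2\xi^2+\int(e^{i\xi y}-1-i\xi y)\,\nu(\mathrm{d}y),\qquad\xi\in\R .
\]
The following assumption takes the place of positivity. It involves only the observed law.

\begin{assum}[JC]\label{a:jc}
One of the following holds.
\begin{itemize}
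\item[(I)] $\nu_t(\R^q)\le C$, and $\int|c_t^{-1}y|\,|y|\,\nu_t(\mathrm{d}y)\le r$ for a constant $r<1$.
\item[(II)] $q=1$, $\sigma$ is constant, $\nu_t\equiv\nu$ is nonrandom, and $\Psi'(\xi)\ne0$ for all $\xi\ne0$.
\end{itemize}
\end{assum}

For $q=1$, the second inequality in (I) says that the \emph{Brownian share} of the variance satisfies
\[
\frac{\sigma_t^2}{\sigma_t^2+\int y^2\,\nu_t(\mathrm{d}y)}\ \ge\ \frac1{1+r}\ >\ \frac12 .
\]
Condition (I) holds automatically for treatments without jumps.

\section{Identification results}

We first prove point identification, then show that Assumption~\ref{a:jc} is optimal, and finally return to general semimartingales.

\subsection{Main identification strategy}

\begin{thm}[Main]\label{thm:main}
Under Assumptions~\ref{a:set} to~\ref{a:jc}, a functional $\tau\in\Gamma$ satisfies
\begin{equation}\label{eq:moment}
\E\big[\{Y_T-\tau(W,X_0)\}\,\one_E\,(M_t-M_s)\big]=0\qquad\text{for all }0\le s<t\le T,\ E\in\fF_s,
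\end{equation}
if and only if $\tau=\tau_0$. Consequently, for every plan $w$, the counterfactual mean is point-identified as
\[
\E[Y_T^w]=\E\big[Y_T-\tau(W,X_0)+\tau(w,X_0)\big],
\]
where $\tau$ is the unique solution of \eqref{eq:moment}.
\end{thm}

\begin{remark}
For the strategy $g$, take the supremum over $(s,t,E)$ of the norm of the left side of \eqref{eq:moment}, truncated at one. This strategy is sharp and point-identifies $\tau_0$. It requires no bound on $L_{\tau_0}$.
\end{remark}

\begin{remark}
The integrands in \citet[Theorem~1]{sc} depend on the past through $(W_{t-},X_{t-})$. Those in \eqref{eq:moment} depend on the whole past, but are linear in the outcome. As a result, the proof uses NID only through the identities $\E[Y^0_T\one_E(M_t-M_s)]=0$.
\end{remark}

The idea of the proof is to imitate a jump by a short, strong pulse of drift. A functional in $\Gamma$ cannot tell the two apart in the limit. This yields a version of \eqref{eq:informal} with an error term, which Gronwall's inequality removes. We use standard results from \citet{js}: Girsanov's theorems (III.3.11 and III.3.24), and the fact that a semimartingale with nonrandom characteristics has increments independent of the past (II.4.15).

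\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) \emph{The true effect solves \eqref{eq:moment}.}
By Assumption~\ref{a:jdt}, the suprema of $|W|$, $|R|$ and $|M|$ are in $L^2$. Hence $M$ is a $\FG$-martingale, and $\E[Y_T^0\one_E(M_t-M_s)]=0$. Since $M$ almost surely has no jump at $T$, the variable $\one_E(M_t-M_s)$ is $\fF_{T-}$-measurable. LSM now gives \eqref{eq:moment} for $\tau_0$, as well as the formula for $\E[Y_T^w]$ with $\tau=\tau_0$.

Let $\tau$ be another solution. Put $\delta=\tau-\tau_0\in\Gamma$, and suppress its argument $X_0$. Let
\[
V_t=\E[\delta(W)\mid\fF_t],
\]
a c\`adl\`ag square-integrable martingale. For $E\in\fF_s$,
\[
\E[\one_E(V_tM_t-V_sM_s)]=\E[\one_E\,\delta(W)(M_t-M_s)]=0 .
\]
Thus $\br{V,M}=0$. We must show that $\delta=0$.

\medskip
(2) \emph{Comparison with a regular system.}
Put $\nu^0=0$ under (I) and $\nu^0=\nu$ under (II), and let $\nu^1_t=\nu_t-\nu^0$. Let $J^0$ be zero under (I), and the compensated jump part of $W$ under (II). The increments of $(B,B',J^0)$ after time $t$ are independent of $\fF_t$.

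The \emph{reference system} is \eqref{eq:sde} with $a=0$ and with $\mathrm{d}J^0$ as its jump term. It is an equation with Lipschitz coefficients driven by a L\'evy process, so it has a unique strong solution. Let $W^{t,x,\rho}$ be the treatment component of the solution started from $(x,\rho)$ at time $t$. Define
\[
F_t(x)=\E\big[\delta\big(w\one_{[0,t)}+W^{t,x,\rho}\one_{[t,T]},\,x_0\big)\big]\Big|_{w=W,\ \rho=R_t,\ x_0=X_0}.
\]
For $s\le s'$ we have
\begin{equation}\label{eq:reg}
|F_{s'}(x')-F_s(x)|\le C\Big\{|x'-x|+|R_{s'}-R_s|+(1+|x|+|R_s|)\sqrt{s'-s}+\int_s^{s'}|W_u|\dd u\Big\}.
\end{equation}
Indeed, drive the two reference solutions by the same noise. On $[s,s']$, the one started at $(s,x,\rho)$ moves by at most $C(1+|x|+|\rho|)\sqrt{s'-s}$ in $L^2$. On $[s',T]$, their $L^2$ distance is at most $C$ times their distance at $s'$. The Lipschitz property of $\delta$ gives \eqref{eq:reg}. In particular, $F$ is adapted, jointly continuous, and Lipschitz in $x$ with a nonrandom constant.

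Define the c\`adl\`ag process
\[
D_t=V_t-F_t(W_t).
\]
We claim that $D$ is bounded. Let $(\tilde W,\tilde R)$ solve the reference system from $(W_t,R_t)$ at time $t$, driven by $(B,B',J^0)$. By independence of increments,
\[
F_t(W_t)=\E\big[\delta(W\one_{[0,t)}+\tilde W\one_{[t,T]})\mid\fF_t\big].
\]
The equations for $(W,R)$ and $(\tilde W,\tilde R)$ differ by the bounded drift $a$ and by a martingale with bounded variance rate. Gronwall's inequality gives $\E[|W_u-\tilde W_u|^2\mid\fF_t]\le C$ for $u\ge t$, and so $|D_t|\le C$. The nonincreasing function
\[
d(t)=\operatorname*{ess\,sup}_{\omega}\ \sup_{t\le s\le T}|D_s(\omega)|
\]
is therefore bounded.

\medskip
(3) \emph{The orthogonality equation.}
By the Kunita--Watanabe inequality and the invertibility of $\sigma$, there is a predictable $\zeta$ with $\br{V,B}=\int_0^\cdot\sigma_s^\top\zeta_s\dd s$. The jumps of $V$ satisfy
\[
\Delta V_s=F_s(W_{s-}+\Delta W_s)-F_s(W_{s-})+\Delta D_s .
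\]
Let $\psi_s(y)$ be the conditional expectation of $\Delta V_s$ given the predictable $\sigma$-field on $\Omega\times[0,T]\times\R^q$, under the $\sigma$-finite measure $\Prob(\mathrm{d}\omega)\mu(\omega;\mathrm{d}s,\mathrm{d}y)$; see \citet[Section~III.3c]{js}. For $s>t$,
\begin{equation}\label{eq:psi}
\big|\psi_s(y)-\{F_s(W_{s-}+y)-F_s(W_{s-})\}\big|\le2d(t).
\end{equation}
Statements about $\zeta$ and $\psi$ hold almost everywhere for $\mathrm{d}\Prob\dd s$ and $\mathrm{d}\Prob\,\nu_s(\mathrm{d}y)\dd s$, respectively. Since the compensator of $[V,M]$ is zero,
\begin{equation}\label{eq:orth}
c_s\zeta_s+\int y\,\psi_s(y)\,\nu_s(\mathrm{d}y)=0 .
\end{equation}
By \eqref{eq:reg} and \eqref{eq:psi}, $|\psi_s(y)|\le C(1+|y|)$. Hence $\zeta$ is bounded. Let $z(t)$ be the essential supremum of $|\zeta|$ on $\Omega\times(t,T]$.

\medskip
(4) \emph{Pulses of drift.}
For a bounded predictable process $h$, let $\Prob^h$ have density $\mathcal{E}(\int(\sigma_u^{-1}h_u)\cdot\mathrm{d}B_u)_T$, where $\mathcal{E}$ is the stochastic exponential. This density is in $L^2$. Under $\Prob^h$, the system \eqref{eq:sde} holds with $a+h$ in place of $a$, with a new Brownian motion, and with the same $\nu_t$. Moreover,
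\begin{equation}\label{eq:girs}
V-\int_0^\cdot h_u\cdot\zeta_u\dd u\quad\text{is a $\Prob^h$-martingale.}
\end{equation}
It is a local martingale by Girsanov's theorem, and its supremum is $\Prob^h$-integrable by the Cauchy--Schwarz inequality.

Fix $t<s<s+\varepsilon\le T$ and $k\in\R^q$. Take $h=\varepsilon^{-1}k\one_{(s,s+\varepsilon]}$, and write $\E^\varepsilon_s$ for the $\Prob^h$-expectation given $\fF_s$. After the added drift is subtracted, the remaining coefficients have linear growth uniformly in $\varepsilon$. Doob's and Gronwall's inequalities give
\[
\E^\varepsilon_s\sup_{0\le\beta\le1}\big\{|W_{s+\beta\varepsilon}-W_s-\beta k|^2+|R_{s+\beta\varepsilon}-R_s|^2\big\}\le C\varepsilon(1+|k|+|W_s|+|R_s|)^2 .
\]
With \eqref{eq:reg}, it follows that for $\beta\in[0,1]$ and $y\in\R^q$,
\begin{equation}\label{eq:pulse}
\E^\varepsilon_s\big|F_{s+\beta\varepsilon}(W_{s+\beta\varepsilon}+y)-F_s(W_s+\beta k+y)\big|\le C\sqrt\varepsilon\,(1+|y|+|k|+|W_s|+|R_s|).
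\end{equation}
Also, by \eqref{eq:girs}, for $\alpha\in[0,1]$,
\begin{equation}\label{eq:incr}
\E^\varepsilon_s[V_{s+\varepsilon}-V_{s+\alpha\varepsilon}]=\E^\varepsilon_s\int_\alpha^1k\cdot\zeta_{s+\beta\varepsilon}\dd\beta .
\end{equation}

\medskip
(5) \emph{Use of Assumption~\ref{a:jc}.}
We show that, with $C$ independent of $t$,
\begin{equation}\label{eq:key}
|\zeta_s|\le Cd(t),\qquad|\psi_s(y)|\le Cd(t)(1+|y|)\qquad(s>t).
\end{equation}

\emph{Case (I).} Take $\alpha=0$ in \eqref{eq:incr}, substitute $V_u=F_u(W_u)+D_u$, and let $\varepsilon\to0$ along a sequence. By \eqref{eq:pulse},
\[
|F_s(W_s+k)-F_s(W_s)|\le z(t)|k|+2d(t).
\]
Almost surely this holds for all rational $s\in(t,T)$ and all rational $k$. By the continuity of $F$, it then holds with $W_{s-}$ in place of $W_s$, for all $s\in(t,T]$ and all $k$. So \eqref{eq:psi} gives $|\psi_s(y)|\le z(t)|y|+4d(t)$. Inserting this in \eqref{eq:orth} yields
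\[
z(t)\le r\,z(t)+Cd(t).
\]
Since $z(t)<\infty$ and $r<1$, we obtain \eqref{eq:key}.

\emph{Case (II).} For a Lipschitz function $F$, put $\mathcal{A}F(x)=\int y\{F(x+y)-F(x)\}\,\nu(\mathrm{d}y)$. By \eqref{eq:psi} and \eqref{eq:orth},
\begin{equation}\label{eq:approx}
|\sigma^2\zeta_u+\mathcal{A}F_u(W_u)|\le Cd(t)\qquad\text{for almost every }u>t .
\end{equation}
Define $G_s(x)=\sigma^2F_s(x)+\int_0^x\mathcal{A}F_s(x')\dd x'$. Insert \eqref{eq:approx} in \eqref{eq:incr} and let $\varepsilon\to0$. The limit is justified by \eqref{eq:pulse} and $\int|y|(1+|y|)\,\nu(\mathrm{d}y)<\infty$, and it gives
\[
|G_s(W_s+k)-G_s(W_s+\alpha k)|\le Cd(t)\{1+(1-\alpha)|k|\}.
\]
By continuity this holds, almost surely, for all rational $s\in(t,T)$ and all $k,\alpha$. It covers every interval on one side of $W_s$. Splitting other intervals at $W_s$, we get
\begin{equation}\label{eq:G}
|G_s(x+y)-G_s(x)|\le Cd(t)(1+|y|)\qquad(x,y\in\R).
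\end{equation}

Let $\kappa$ be the measure on $\R$ with an atom of mass $\sigma^2$ at zero and with density
\[
\varphi(u)=\one\{u>0\}\int_{(u,\infty)}y\,\nu(\mathrm{d}y)+\one\{u<0\}\int_{(-\infty,u)}|y|\,\nu(\mathrm{d}y).
\]
By Fubini's theorem, $\int\varphi=\int y^2\,\nu(\mathrm{d}y)<\infty$ and $\mathcal{A}F(x)=\int F'(x+u)\varphi(u)\dd u$. Therefore
\begin{equation}\label{eq:conv}
G_s(x+y)-G_s(x)=\int\{F_s(x+u+y)-F_s(x+u)\}\,\kappa(\mathrm{d}u).
\end{equation}
The Fourier transform of $\kappa$ is positive at zero, and for $\xi\neq0$ it equals
\begin{equation}\label{eq:symbol}
\hat\kappa(\xi)=\sigma^2+\int y\,\frac{e^{i\xi y}-1}{i\xi}\,\nu(\mathrm{d}y)=-\frac{\Psi'(\xi)}{\xi}.
\end{equation}
So $\hat\kappa$ has no real zero. Wiener's lemma \citep{wiener,grs} states that if $\varphi\in L^1(\R)$, $c\neq0$, and $c+\hat\varphi$ has no real zero, then $(c+\hat\varphi)^{-1}=c^{-1}+\hat\varphi_1$ for some $\varphi_1\in L^1(\R)$. Thus $\kappa$ has a convolution inverse of finite total variation. For fixed $y$, the function $F_s(\cdot+y)-F_s(\cdot)$ is bounded, so we may invert \eqref{eq:conv}. By \eqref{eq:G},
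\[
|F_s(x+y)-F_s(x)|\le Cd(t)(1+|y|).
\]
This extends to all $s\in(t,T]$ by continuity. Now \eqref{eq:psi} and \eqref{eq:orth} give \eqref{eq:key}.

\medskip
(6) \emph{The error $D$ vanishes.}
Fix $s$, and put $\tilde a_u=a_u-\int y\,\nu^1_u(\mathrm{d}y)$, a bounded process. Under (I) define, for $u\ge s$,
\[
\Lambda_u=\mathcal{E}\Big(-\int_s^\cdot(\sigma_v^{-1}\tilde a_v)\cdot\mathrm{d}B_v\Big)_u\ \one\{W\text{ has no jump in }(s,u]\}\ \exp\Big(\int_s^u\nu_v(\R^q)\dd v\Big).
\]
The last two factors form the stochastic exponential of minus the compensated number of jumps, and their product is bounded. Under (II), omit these two factors. In both cases $\Lambda$ is a nonnegative square-integrable martingale with $\Lambda_s=1$.

The probability $\Lambda_T\cdot\Prob$ agrees with $\Prob$ on $\fF_s$. By Girsanov's theorem for absolutely continuous measures, $(W,R)$ solves the reference system on $[s,T]$ under this probability, with $B+\int_s^\cdot\sigma_v^{-1}\tilde a_v\dd v$ in place of $B$. By uniqueness, $\E[\Lambda_TV_T\mid\fF_s]=F_s(W_s)$. Since $\Lambda V-\br{\Lambda,V}$ is a martingale,
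\[
D_s=\E\Big[\int_s^T\Lambda_{u-}\Big\{\tilde a_u\cdot\zeta_u+\int\psi_u(y)\,\nu^1_u(\mathrm{d}y)\Big\}\dd u\ \Big|\ \fF_s\Big].
\]
The monotone function $d$ is continuous off a countable set. Letting rational $t$ increase to $u$ in \eqref{eq:key}, we see that the term in braces is at most $Cd(u)$ in absolute value, almost everywhere. Hence $|D_s|\le C\int_s^Td(u)\dd u$ almost surely for each $s$, and then for all $s$ by right continuity. It follows that $d(s)\le C\int_s^Td(u)\dd u$. Gronwall's inequality gives $d\equiv0$, and \eqref{eq:key} gives $\zeta=0$.

\medskip
(7) \emph{Steering to a plan.}
Let $w$ be continuously differentiable, put $e=W-w$, and take
\[
h^n_t=-\frac{n\,e_{t-}}{\max(1,|e_{t-}|)} .
\]
Write $\E^n$ for expectation under $\Prob^{h^n}$. Since $\zeta=0$, \eqref{eq:girs} gives $V_0=\E^n[\delta(W)\mid\fF_0]$. By It\^o's formula and localization,
\[
\E^n\big[|e_t|^2+|R_t|^2\big]+2n\,\E^n\!\int_0^t\min(|e_u|,|e_u|^2)\dd u\le C+C\int_0^t\E^n\big[|e_u|^2+|R_u|^2\big]\dd u,
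\]
where $C$ may depend on $w$ but not on $n$. By Gronwall's inequality the right side is bounded in $n$. Hence $\E^n\|e\|_1\to0$. As $\Prob^{h^n}=\Prob$ on $\fF_0$,
\[
\E|V_0-\delta(w)|\le L_\delta\,\E^n\|e\|_1\to0 .
\]
So $\delta(w)=V_0$ almost surely. Taking $w=0$ shows that $V_0=0$. A countable set of continuously differentiable plans is dense in $L^1$, and $\delta$ is Lipschitz. Therefore $\delta(\cdot,X_0)=0$ almost surely.
\end{proof}

Condition (II) is often easy to verify. Let $s_*=-\min_x(\sin x)/x\approx0.217$.

\begin{cor}[L\'evy noise]\label{cor:levy}
Suppose that Assumptions~\ref{a:set} to~\ref{a:lsm} hold with $q=1$, constant $\sigma$, and nonrandom $\nu_t\equiv\nu$. The conclusion of Theorem~\ref{thm:main} holds in each of the following cases:
\begin{itemize}
\item[(a)] all jumps have the same sign;
\item[(b)] the Brownian share exceeds $s_*/(1+s_*)\approx0.178$.
\end{itemize}
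\end{cor}

The proof is in Appendix~\ref{app:cor}.

\paragraph{Example 1 (Continued)}
If there are no jumps, or if the jumps satisfy (a) or (b), the linear effect is the only solution of \eqref{eq:moment} in $\Gamma$. The analyst does not need to know that the effect is linear. With upward jumps, any nonzero Brownian component is enough.

\paragraph{Example 2 (Continued)}
Condition (I) holds with $r=\lambda_1$. Every $\tau_0\in\Gamma$ is therefore point-identified, although the treatment is confounded by $U$.

\subsection{Optimality of the conditions in Theorem~\ref{thm:main}}

Say that a treatment law \emph{conceals an effect} if there are two DGPs with this treatment law and the same observed law, both satisfying Assumptions~\ref{a:set} to~\ref{a:lsm}, such that:
\begin{itemize}
\item in the first, $W$ is independent of all potential outcomes, and $\E[Y_T^w]$ is not constant in $w$;
\item in the second, $Y^w=Y^0$ for every plan $w$.
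\end{itemize}
No strategy can then point-identify the counterfactual means.

\begin{thm}[Converse]\label{thm:converse}
The following scalar treatment laws, with $a=b=0$ and $W_0=0$, conceal an effect.
\begin{itemize}
\item[(i)] A Markov law, constructed below, with $\sigma=1$, $\nu_t(\R)\le1$, and $\int y^2\,\nu_t(\mathrm{d}y)=1$ at all times.
\item[(ii)] Every L\'evy law with $\sigma>0$ and $\int(|y|+y^2)\,\nu(\mathrm{d}y)<\infty$ for which $\Psi'(\xi)=0$ at some $\xi\neq0$.
\end{itemize}
\end{thm}

Thus, for scalar treatments, the bound in (I) guarantees point identification if and only if $r<1$. For a given L\'evy noise as in Assumption~\ref{a:jdt}, point identification holds for all DGPs if and only if $\Psi'$ has no nonzero root. The constant in Corollary~\ref{cor:levy}(b) is also optimal. For symmetric jumps of size one, \eqref{eq:symbol} becomes $\sigma^2+\nu(\R)(\sin\xi)/\xi$, which has a zero when $\sigma^2\le s_*\nu(\R)$.

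In both counterexamples the individual effects are $\FF$-adapted, as \citet{sc} require. For (i), we build a function whose slope at each point is cancelled by the slopes of long chords, so that \eqref{eq:informal} holds. See Appendix~\ref{app:converse} for the proof.

\subsection{A sharp strategy for all special semimartingales}

We now drop JDT, LSM and JC, and use the structural model of \citet{sc}.

\begin{assum}[Causal Structural Model (CSM)]\label{a:csm}
For an unknown $\gamma_0$ in an arbitrary parameter set, $Y_t^w-Y_t^0=\tau_t(w;\gamma_0)$ for all $w$ and $t$. For each $\gamma$, $\tau_t(w;\gamma)$ is a known measurable function of the plan and the observed history up to $t$. It is c\`adl\`ag in $t$ and vanishes when $t=0$ or $w=0$.
\end{assum}

Put $Y_t(\gamma)=Y_t-\tau_t(W;\gamma)$. Choose increasing $\FF$-stopping times $T_n\le T$ with $\Prob(T_n=T)\to1$ and $\E\sup_{t\le T_n}|M_t|<\infty$. Such times always exist: take the minimum of a localizing time and the first time that $|M|\ge n$. The supremum is then at most $n+|M_{T_n}|$, which is integrable.

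\begin{thm}[Sharpness]\label{thm:sharp}
Under Assumptions~\ref{a:set}, \ref{a:nid}, \ref{a:ctc} and~\ref{a:csm}, a value $\gamma$ belongs to a DGP that satisfies these assumptions and has the given observed law if and only if
\begin{equation}\label{eq:sharp}
\E\big[\one_E\one_{E'}(M_{t\wedge T_n}-M_{s\wedge T_n})\big]=0
\end{equation}
for all $n$, $s<t$, $E\in\fF_s$ and $E'\in\sigma(Y_u(\gamma):u\le T)$.
\end{thm}

The proof is in Appendix~\ref{app:sharp}.

\begin{remark}
The strategy of \citet[Theorem~1]{sc} uses integrands $h(Y_T(\gamma),W_{t-},X_{t-},t)$. It is not sharp, even if all $h$ are used. Let $T=4$, $X\equiv0$ and $W_0=0$. Let $W$ be piecewise constant, taking independent symmetric signs $W_1,W_2,W_3$ as its values from times $1,2,3$. Then $\Delta M_j=W_j$. Take $\tau_t(w;\gamma)=\gamma w_1w_3\one\{t=T\}$. Each $W_j$ is independent of $(W_1W_3,W_{j-1})$, so every $\gamma$ solves all of their moment conditions. But if $\gamma\ne0$, then $Y_T(\gamma)$ and $W_1$ determine $W_3$. Hence \eqref{eq:sharp} holds only at $\gamma=0$.
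\end{remark}

\paragraph{Example 3 (Continued)}
The parity of $W$, and hence the process $Y(\gamma)$, is a function of the jump times. The signs of the jumps are symmetric and independent of those times. So \eqref{eq:sharp} holds for every $\gamma$, and the identified set is $\R$.

\section{Discussion}

No information drift constrains only the mean of the treatment increments, and it allows unmeasured confounding of the jumps. We have shown that it still point-identifies a nonparametric effect of the entire treatment path when Brownian variation dominates. For history-dependent jumps the critical share is one half. For L\'evy jumps, identification is decided by the zeros of $\Psi'$.

The results have limits. Theorem~\ref{thm:main} needs a nondegenerate Brownian component and jumps of finite variation, and it allows effect modification only by baseline variables. Outside this setting, Theorem~\ref{thm:sharp} describes the identified set but does not say when it is a single point. Theorem~\ref{thm:converse} concerns scalar treatments, and its randomized experiments have individual effects that vary around their mean. If one assumes that all subjects have exactly the same effect, the nonlinear conditions \eqref{eq:sharp} may identify it under a weaker condition than JC. We have not determined the threshold for that smaller model. Rates of estimation and discretely observed trajectories are also left for future work.

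\appendix
\section{Proofs}

\subsection{Proof of Corollary~\ref{cor:levy}}\label{app:cor}

\begin{proof}
By \eqref{eq:symbol}, for $\xi\ne0$,
\[
\operatorname{Re}\hat\kappa(\xi)=\sigma^2+\int y^2\,\frac{\sin\xi y}{\xi y}\,\nu(\mathrm{d}y),\qquad
\operatorname{Im}\hat\kappa(\xi)=\frac1\xi\int y\,(1-\cos\xi y)\,\nu(\mathrm{d}y).
\]
Under (a), the imaginary part vanishes only if $e^{i\xi y}=1$ for $\nu$-almost every $y$, and then $\hat\kappa(\xi)=\sigma^2$. Under (b), the real part is at least $\sigma^2-s_*\int y^2\,\nu(\mathrm{d}y)>0$. So (II) holds in both cases.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

In this subsection, $W$ is a scalar martingale that starts at zero and satisfies JDT in its own filtration, with $a=b=0$ and constant $\sigma$. Call a square-integrable, $\sigma(W)$-measurable variable $P$ \emph{orthogonal} if $\E[P\one_E(W_t-W_s)]=0$ for all $s<t$ and all events $E$ in the history of $W$ up to $s$. The orthogonal variables form a closed subspace of $L^2$. This subspace contains the constants, and it contains $N_S$ whenever $S\le T$ is a stopping time and the stopped process $N^S$ is a square-integrable martingale with $\br{N^S,W}=0$.

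\begin{lem}\label{lem:two}
Let $\delta\in\Gamma$ be a nonzero functional of $w$ alone. Suppose there are countably many distinct numbers $u_j$ and orthogonal variables $p_j\ge0$ such that
\[
\sum_jp_j=1,\qquad\sum_ju_j^2\,\E p_j<\infty,\qquad\sum_ju_jp_j=\delta(W).
\]
Then the law of $W$ conceals an effect.
\end{lem}

\begin{proof}
Write $p_j=p_j(W)$ with nonnegative Borel functions $p_j$. Let $\mathcal{W}$ be the set of nonzero paths $w$ for which $(p_j(w))_j$ is a probability distribution on $\{u_j\}$ with finite first moment and mean $\delta(w)$. Then $\Prob(W\in\mathcal{W})=1$. Let $U$ be uniform on $[0,1]$ and independent of $W$. Choose a measurable $H$ with $\Prob(H(w,U)=u_j)=p_j(w)$ for $w\in\mathcal{W}$, and with $H(w,U)=\delta(w)$ for other $w$. In particular $H(0,U)=0$. The observed data are
\[
W,\qquad Y_t=H(W,U)\one\{t=T\},\qquad Z_t=U\one\{t=T\}.
\]
Before time $T$, $\FF$ is the filtration of $W$. So JDT holds, $M=W$, and $\fF_{T-}=\sigma(W)$ up to null sets. Put $Z^w=Z$ in both DGPs.

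In the first DGP, let $Y_t^w=H(w,U)\one\{t=T\}$. Then $W$ is independent of all potential outcomes, and NID holds because $Y^0=0$. LSM holds with $\tau_0=\delta$, and $\E[Y_T^w]=\delta(w)$ is not constant.

In the second DGP, let $Y^w=Y$ for all $w$. LSM holds with $\tau_0=0$. For $s<t$ and $E\in\fF_s$,
\[
\E[\one\{Y^0_T=u_j\}\one_E(W_t-W_s)]=\E[p_j\one_E(W_t-W_s)]=0,
\]
so NID holds. Both DGPs satisfy CTC and have $\FF$-adapted individual effects.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}(i)]
(1) \emph{A function with opposing chords.}
Let $K=(10/9)^{1/5}$, and let $x_*\ge e$ be a large constant. Define
\[
\br{x}=(x_*^2+x^2)^{1/2},\qquad\ell(x)=\log\br{x},\qquad\theta(x)=\frac{\log\ell(x)}{\log K},
\]
\[
v(x)=x\,\{1-\ell(x)^{-1/2}\}\cos\{\pi\theta(x)\}.
\]
The first three derivatives of $v$ are bounded. Since $0\le x\ell'(x)\le1$,
\begin{equation}\label{eq:vprime}
|v'(x)|\le1-\ell(x)^{-1/2}+C/\ell(x),
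\end{equation}
with $C$ independent of $x_*$.

For each integer $n>\theta(0)$, let $z_n>0$ solve $\theta(z_n)=n$, and put
\[
\chi_n(x)=\big(1-\tfrac12|\theta(x)-n+3|\big)^+ .
\]
At each $x$ these weights sum to one over even $n$, and also over odd $n$. At most four of them are nonzero. Let $m_+(x,\cdot)$ put mass $\chi_n(x)/2$ at each of $\pm z_n$ for even $n$, and define $m_-(x,\cdot)$ in the same way for odd $n$.

If $\chi_n(x)>0$, then $n-5<\theta(x)<n-1$. Take $x_*^{K-1}\ge2$. Since $\br{\cdot}$ is $1$-Lipschitz, every point $z$ in the support of $m_\pm(x,\cdot)$ satisfies
\begin{equation}\label{eq:targets}
\br{x}^K\le\br{z}\le\br{x}^{10/9},\qquad|z-x|\ge\br{z}/2\ge1 .
\end{equation}
The chord slope $S(x,z)=\{v(z)-v(x)\}/(z-x)$ then obeys
\[
\Big|S(x,z)-\frac{v(z)}z\Big|=\frac{|x\,v(z)/z-v(x)|}{|z-x|}\le4\br{x}^{1-K}.
\]
At $z=\pm z_n$ we have $v(z)/z=(-1)^n\{1-\ell(z)^{-1/2}\}$. Hence $S_\pm(x)=\int S(x,z)\,m_\pm(x,\mathrm{d}z)$ satisfy
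\[
\pm S_\pm(x)\ge1-\{K\ell(x)\}^{-1/2}-4e^{-(K-1)\ell(x)} .
\]
Since $\ell\ge\log x_*$, we can fix $x_*$ so large that, for every $x$, the right side exceeds both $1/2$ and the bound in \eqref{eq:vprime}. Then $\alpha=(-v'-S_-)/(S_+-S_-)$ takes values in $(0,1)$. The probability kernel $m=\alpha m_++(1-\alpha)m_-$ puts mass $1/2$ on each side of $x$, and
\begin{equation}\label{eq:cancel}
v'(x)+\int S(x,z)\,m(x,\mathrm{d}z)=0 .
\end{equation}

\medskip
(2) \emph{The treatment and the effect.}
Put $\lambda(x,\mathrm{d}z)=m(x,\mathrm{d}z)/(z-x)^2$ and
\[
\mathcal{L}f(x)=\tfrac12f''(x)+\int\{f(z)-f(x)-(z-x)f'(x)\}\,\lambda(x,\mathrm{d}z).
\]
The total jump rate is at most one, and $\int(z-x)^2\lambda(x,\mathrm{d}z)=1$.

On the support of $\chi_n$, the functions $S(\cdot,\pm z_n)$ and $(\pm z_n-\cdot)^{-1}$ are bounded and have bounded derivatives, uniformly in $n$. The $\chi_n$ are uniformly Lipschitz, and $S_+-S_-\ge1$. It follows that $\alpha$, $\int(z-x)\lambda(x,\mathrm{d}z)$ and
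\[
\mathcal{L}v(x)=\tfrac12v''(x)+\int\frac{S(x,z)-v'(x)}{z-x}\,m(x,\mathrm{d}z)
\]
are bounded and Lipschitz in $x$. Let $W$ start at zero, jump according to $\lambda$, and move between jumps as a Brownian motion with drift $-\int(z-x)\lambda(x,\mathrm{d}z)$. This is a square-integrable Markov martingale with generator $\mathcal{L}$ and with the characteristics stated in (i).

The square-integrable martingale $N_t=v(W_t)-\int_0^t\mathcal{L}v(W_s)\dd s$ has $\br{N,W}=0$, by \eqref{eq:cancel}. Define
\[
\delta(w)=\int_0^T\big[v(w_t)-(T-t)\{\mathcal{L}v(w_t)-\mathcal{L}v(0)\}\big]\dd t .
\]
Then $\delta\in\Gamma$. It is nonzero, because it is unbounded on the constant plans $w\equiv z_n$. Integration by parts gives $\delta(W)=V_T$, where
\[
V_t=V_0+\int_0^t(T-s)\dd N_s,\qquad V_0=T^2\mathcal{L}v(0)/2 .
\]
It also gives $|V_t|\le C\sup_{s\le t}\br{W_s}$. Moreover $\br{V,W}=0$.

\medskip
(3) \emph{A dominating martingale.}
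Because $\delta(W)$ is unbounded, we need a further construction to apply Lemma~\ref{lem:two}. Let $f(x)=\br{x}^{10}$. By \eqref{eq:targets}, $f(z)/f(x)\le\br{z}\le2|z-x|$ on the support of $\lambda(x,\cdot)$. So $\mathcal{L}f/f$ is bounded, and so is
\[
\beta(x)=\frac{f'(x)}{f(x)}+\int\Big\{\frac{f(z)}{f(x)}-1\Big\}(z-x)\,\lambda(x,\mathrm{d}z).
\]
Put
\[
\eta(x,z)=2\{-\beta(x)(z-x)\}^+,\qquad\rho(x,z)=f(z)/f(x)+\eta(x,z).
\]
Since $m(x,\cdot)$ has mass $1/2$ on each side of $x$, we have $\int\eta(x,z)(z-x)\lambda(x,\mathrm{d}z)=-\beta(x)$. Also $\int\eta(x,z)\lambda(x,\mathrm{d}z)$ is bounded, and $0<\rho(x,z)\le C\br{x}^2$ on the support of $\lambda(x,\cdot)$.

Let $L$ be the stochastic exponential of the sum of $\int(f'/f)(W_s)\dd B_s$ and the compensated sum of $\rho(W_{s-},W_s)-1$ over the jumps of $W$. It is a positive local martingale with $L_0=1$, and $\br{L,W}=0$ by the choice of $\eta$. Writing $f(W_t)/f(0)$ as a stochastic exponential and comparing, we find
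\[
L_t=\frac{f(W_t)}{f(0)}\exp\Big[-\int_0^t\Big\{\frac{\mathcal{L}f}{f}(W_s)+\int\eta(W_s,z)\lambda(W_s,\mathrm{d}z)\Big\}\dd s\Big]
\prod_{\substack{s\le t\\ \Delta W_s\ne0}}\frac{\rho(W_{s-},W_s)f(W_{s-})}{f(W_s)} .
\]
Each factor in the product is at least one. Hence $\br{W_t}^{10}\le CL_t$.

\medskip
(4) \emph{The conditional law of the outcome.}
For $n\ge0$, let $T_n=\inf\{t:L_t\ge2^n\}\wedge T$. Then $T_0=0$, and almost surely $T_n=T$ for large $n$. Before $T_n$ we have $L_t<2^n$ and $\br{W_t}\le C2^{n/10}$. Allowing for a jump at $T_n$, \eqref{eq:targets} and the bound on $\rho$ give
\[
\sup_{t\le T_n}|V_t|\le C2^{n/5},\qquad\sup_{t\le T_n}2^{-n}L_t\le C2^{n/5}.
\]
Thus $Q_n=2^{-n}L_{T_n}$ and $\Delta_n=V_{T_{n+1}}-V_{T_n}$ are bounded orthogonal variables, with $\E Q_n=2^{-n}$ and $\E\Delta_n=0$. If $\Delta_n\ne0$, then $T_n<T$ and so $Q_n\ge1$. Therefore $|\Delta_n|\le C_12^{n/5}Q_n$ for a constant $C_1>0$. For $\varepsilon>0$ define
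\[
p_n^\pm=\varepsilon2^{-2n/5}\Big\{Q_n\pm\frac{\Delta_n}{C_12^{n/5}}\Big\},\qquad u_n^\pm=V_0\pm\frac{C_12^{3n/5}}{2\varepsilon}.
\]
The $p_n^\pm$ are orthogonal, and $0\le p_n^\pm\le C\varepsilon2^{-n/5}$. Choose $\varepsilon$ so that their sum is at most one. The remainder $p_*=1-\sum_n(p_n^++p_n^-)$ is nonnegative and orthogonal, and we attach it to $u_*=V_0$. Then
\[
\sum_{n,\pm}(u_n^\pm)^2\,\E p_n^\pm\le C\sum_n2^{6n/5}\,2^{-2n/5}\,2^{-n}<\infty
\]
and
\[
u_*p_*+\sum_{n,\pm}u_n^\pm p_n^\pm=V_0+\sum_n\Delta_n=\delta(W).
\]
Lemma~\ref{lem:two} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}(ii)]
Let $\Psi'(\xi)=0$ with $\xi\ne0$. The bounded complex martingale $N_t=e^{i\xi W_t-t\Psi(\xi)}$ satisfies
\[
\mathrm{d}\br{N,W}_t=N_{t-}\Big\{i\xi\sigma^2+\int y(e^{i\xi y}-1)\,\nu(\mathrm{d}y)\Big\}\dd t=-i\Psi'(\xi)N_{t-}\dd t=0 .
\]
Define
\[
\delta(w)=\operatorname{Re}\int_0^Te^{-t\Psi(\xi)}(e^{i\xi w_t}-1)\dd t .
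\]
This is a bounded element of $\Gamma$, and it is nonzero at $w=(\pi/\xi)\one_{[0,\varepsilon)}$ for small $\varepsilon$. Up to a constant, $\delta(W)$ equals $\operatorname{Re}\int_0^T(T-t)\dd N_t$, so it is orthogonal. Apply Lemma~\ref{lem:two} with $u_\pm=\pm\sup|\delta|$ and $p_\pm=\{1\pm\delta(W)/\sup|\delta|\}/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
Suppose that $\gamma$ belongs to such a DGP. By CTC and CSM, $Y(\gamma)=Y^0$ in that DGP. By NID, $M^{T_n}$ is a $\FG$-local martingale. Its supremum is integrable, so it is a $\FG$-martingale, and \eqref{eq:sharp} follows.

Conversely, suppose that \eqref{eq:sharp} holds. Keep the observed processes, and define
\[
Y_t^w=Y_t(\gamma)+\tau_t(w;\gamma),\qquad Z^w=Z .
\]
These processes are c\`adl\`ag and nonanticipating in $w$. They satisfy CTC, and they satisfy CSM with parameter $\gamma$ and $Y^0=Y(\gamma)$. The sets $E\cap E'$ form a $\pi$-system that generates $\fF_s\vee\sigma(Y^0_u:u\le T)$. So \eqref{eq:sharp} makes each $M^{T_n}$ a martingale in this filtration. By right continuity it is also a martingale in the usual augmentation. Hence NID holds.
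\end{proof}

\end{document}
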